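\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A dichotomy for acyclic priorities in school choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

When arbitrary priority violations may be allowed, school priorities are acyclic but need not be transitive. It has been open whether a student optimal stable matching can then be computed efficiently. We answer this question for every class of acyclic relations that is closed under renaming, removing and duplicating students. The problem is solvable in polynomial time if the class consists of partial orders, or if it consists of relations in which any two non-maximal students are comparable. For every other such class it is NP-hard. The same boundary determines whether deferred acceptance with suitable total order extensions can always reach a student optimal stable matching. Hardness already arises from one intransitive triple in a market whose other priorities are weak orders. We also classify the policies that allow violations according to the groups of the two students involved. Under each of them, student optimality is either attained by a strategy-proof deferred acceptance mechanism, or is both NP-hard to attain and incompatible with strategy-proofness.

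\newpage

\section{Introduction}

Enforcing a priority can cost student welfare. For this reason, it has been proposed to leave ties unbroken (Erdil and Ergin (2008)), to let students waive their priorities (Kesten (2010)), and to declare some violations allowable (Dur et al. (2019)). In each case the goal is a student optimal stable matching (hereafter SOSM), that is, a matching that is stable for the remaining priorities and is not Pareto dominated by another such matching. This goal is well understood when the remaining priorities are partial orders. Stable improvement cycles then lead to an SOSM in polynomial time (Kitahara and Okumura (2021)). Moreover, every SOSM is the outcome of the deferred acceptance (hereafter DA) algorithm for some total order extensions of the priorities (Kitahara and Okumura (2023)).

However, transitivity may be lost once a student can waive her priority in favor of some students and not others. Kitahara and Okumura (2023) show that unrestricted waivers generate exactly the acyclic relations. They end their paper by noting that no computationally efficient way to find an SOSM is known in this case. An example of Dur et al. (2019) shows that stable improvement cycles can stop too early, and Kitahara and Okumura (2026) show that the efficiency adjusted DA mechanism can return an unstable matching. These examples concern particular algorithms. The complexity classification of Cseh and Juhos (2018) concerns the existence of stable matchings, which is guaranteed here.

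We settle the question for every \textit{domain}, by which we mean a class of acyclic relations that is closed under renaming, removing and duplicating students. Unless $\mathrm{P}=\mathrm{NP}$, there are exactly two inclusion-maximal domains on which an SOSM can be computed in polynomial time. One consists of the partial orders. The other consists of the relations in which any two students are comparable whenever each of them is outranked by someone. The second domain contains intransitive relations, so transitivity is not the boundary. On it, an SOSM is obtained by combining DA with the immediate acceptance used in the Boston mechanism (Abdulkadiro\u{g}lu and S\"{o}nmez (2003)).\footnote{Ehlers and Westkamp (2018) study preference-dependent tiebreaking, including ties at the top, for weak orders. Their question is when it can be done in a strategy-proof way.}

On any domain contained in neither of the two, computing an SOSM is NP-hard, and there are problems in which no SOSM is stable for any extensions. Hence, unless $\mathrm{P}=\mathrm{NP}$, a domain admits an efficient algorithm exactly when DA with suitable extensions can always reach an SOSM.

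Next, we show that transitivity is the boundary for a different task. On every domain that contains an intransitive relation, it is coNP-complete to decide whether a given DA outcome is an SOSM. Thus, on the second domain above, an SOSM is easy to find but hard to recognize.

We give three applications. First, one intransitive triple at one school makes the problem NP-hard even if all other priorities are weak orders. It is then hard even to avoid matchings that admit a stable Pareto improvement for almost all students.

Second, we add to the consent model of Kesten (2010) a single waiver by one student, at one school, in favor of one other student. It becomes NP-complete to decide whether the DA outcome admits any permitted Pareto improvement.

Third, we consider policies under which the groups of two students determine whether the priority of one over the other is enforced.\footnote{Takeshima et al. (2025) restrict justified envy by an undirected graph on individual students and ask when full Pareto efficiency is attainable.} A simple condition on the policy separates two cases. If it holds, DA with fixed extensions always gives an SOSM. If it fails, computing an SOSM is NP-hard, and no strategy-proof mechanism always selects one. The scenario of Kitahara and Okumura (2023), in which some majority students waive their priorities in favor of minority students, is of the second kind.

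\section{Model and Results}

A binary relation $\succ$ on a finite set is \textbf{acyclic} if it has no directed cycle; in particular, it is irreflexive and asymmetric. If $i\succ j$, we say that $i$ \textbf{outranks} $j$. Two distinct elements are \textbf{comparable} if one outranks the other, and an element is \textbf{maximal} if no element outranks it. An \textbf{intransitive triple} consists of $\alpha\succ\beta\succ\gamma$ with $\alpha$ and $\gamma$ incomparable. An acyclic relation is a \textbf{partial order} if it has no intransitive triple. Weak orders and total orders are defined as usual.

A \textbf{problem} is $G=(I,S,P,\succ,q)$, where $I$ and $S$ are finite sets of students and schools. Student $i$ has a strict preference $P_i$ on $S\cup\{\emptyset\}$, with weak version $R_i$. If $sP_i\emptyset$, then $i$ \textbf{lists} $s$ and is an \textbf{applicant} of $s$. School $s$ has $q_s\geq1$ seats and an acyclic priority relation $\succ_s$ on a set $I_s\subseteq I$ that contains its applicants.

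A \textbf{matching} $\mu$ assigns each student to a school or to $\emptyset$ within the capacities. Student $i$ \textbf{desires} $s$ if $sP_i\mu(i)$. A matching is

\begin{description}
\item \textbf{individually rational} if $\mu(i)R_i\emptyset$ for all $i$,

\item \textbf{non-wasteful} if every desired school is full,

\item \textbf{fair} if no student who desires a school outranks, at that school, a student assigned to it.
\end{description}

It is \textbf{stable} if it has all three properties. A matching $\nu$ \textbf{weakly dominates} $\mu$ if $\nu(i)R_i\mu(i)$ for all $i$, and \textbf{Pareto dominates} $\mu$ if in addition $\nu\neq\mu$. An \textbf{SOSM} is a stable matching that no stable matching Pareto dominates.

An \textbf{extension profile} $\succ'$ consists of a total order $\succ'_s\supseteq\succ_s$ on $I_s$ for each $s$. Let $DA(\succ')$ be the outcome of the student proposing DA algorithm for $\succ'$. We use the following known results.

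\begin{remark}
(Gale and Shapley (1962), McVitie and Wilson (1971), Balinski and S\"{o}nmez (1999)) The matching $DA(\succ')$ does not depend on the order of proposals, is stable for $\succ'$, and weakly dominates every individually rational matching that is fair for $\succ'$. (Dubins and Freedman (1981), Roth (1982)) For fixed $\succ'$, DA is strategy-proof; that is, no student can gain by misreporting her preference.
\end{remark}

Acyclic relations have extensions, and stability for $\succ'$ implies stability for $\succ$. Hence every problem has an SOSM.

\begin{remark}
Suppose that every $\succ_s$ is a partial order. (Kitahara and Okumura (2021)) From any stable matching, stable improvement cycles lead in polynomial time to an SOSM that weakly dominates it. (Kitahara and Okumura (2023, Corollary 2)) Every SOSM equals $DA(\succ')$ for some extension profile $\succ'$.
\end{remark}

A \textbf{domain} is a class $\mathcal{D}$ of acyclic relations on finite sets that is closed under renaming the elements and under restriction to subsets, and has the following property.

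\begin{description}
\item \textbf{Duplication.} For every relation in $\mathcal{D}$ on a set $X$ and every $i\in X$, one can add a new element $i'$, related to each member of $X\setminus\{i\}$ exactly as $i$ is, so that the resulting relation is in $\mathcal{D}$.
\end{description}

Here $i$ and $i'$ may be comparable or not; only one way of adding $i'$ is required. Thus a priority rule that can handle a student must be able to handle a second student with the same characteristics. Total orders, weak orders, semiorders, interval orders and acyclic relations each form a domain, and so does the class $\mathcal{P}$ of partial orders. A problem is \textbf{over} $\mathcal{D}$ if $\succ_s\in\mathcal{D}$ for all $s$.\footnote{Comparisons with non-applicants do not affect stability, and duplication enlarges a relation on a nonempty $I_s$ to one on $I$. Hence the results also hold if $I_s=I$ is required.}

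Let $\mathcal{Q}$ be the class of acyclic relations in which any two non-maximal elements are comparable. Such a relation arises from a total order when some students are exempt: no one may claim a priority against them, and their own priorities may be waived in any pattern. For instance, an intransitive triple by itself is in $\mathcal{Q}$. The class $\mathcal{Q}$ is a domain. Indeed, we can make the duplicate of a maximal element incomparable to it, and place the duplicate of any other element directly below it.

For a problem over $\mathcal{Q}$, the non-maximal students at each school are totally ordered. Consider the following algorithm, in which maximality always refers to the whole relation $\succ_s$.

\begin{description}
\item[Step $0$] No school holds any student.

\item[Step $t\geq1$] Choose a student who is not held and lists a school that has not rejected her. If there is none, stop. She proposes to the best such school $s$, which holds her. If $s$ now holds $q_s+1$ students, it rejects the lowest non-maximal student among them if there is one, and rejects the proposer otherwise.
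\end{description}

There are at most $|I||S|$ proposals. A maximal student who is not rejected on arrival keeps her seat to the end.

\begin{proposition}
For every problem over $\mathcal{Q}$, the outcome $\mu$ of this algorithm is an SOSM and equals $DA(\succ')$ for some extension profile $\succ'$.
\end{proposition}

\textbf{Proof.} Let $\succ'_s$ rank first the maximal students who proposed to $s$, in the order of their proposals, then the other maximal students, and then the non-maximal students according to $\succ_s$. This is an extension of $\succ_s$, and $s$ always rejects the $\succ'_s$-lowest student that it holds. Hence $\mu=DA(\succ')$, and $\mu$ is stable.

Let $\nu$ be a stable matching that weakly dominates $\mu$. To prove $\nu=\mu$, it suffices to show that no student $j$ is rejected by $\nu(j)$. Suppose otherwise, and take the first step at which some $j$ is rejected by $s=\nu(j)$. Among the $q_s$ students whom $s$ keeps at that step, some $i$ has $\nu(i)\neq s$. Every school that $i$ prefers to $s$ rejected her earlier, so $sP_i\nu(i)$. If $i$ is maximal at $s$, then $\mu(i)=s$, which contradicts $\nu(i)R_i\mu(i)$. If $i$ is not maximal, then the rejection rule gives $i\succ_s j$, which contradicts the fairness of $\nu$. \textbf{Q.E.D.}\newline

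Our main result says that there is no third tractable case unless $\mathrm{P}=\mathrm{NP}$. We call a computational task NP-hard if a polynomial time algorithm for it would yield one for 3-SAT.

\begin{theorem}
Let $\mathcal{D}$ be a domain.

(a) Suppose that $\mathcal{D}\subseteq\mathcal{P}$ or $\mathcal{D}\subseteq\mathcal{Q}$. Then an SOSM of any problem over $\mathcal{D}$ can be computed in polynomial time, and $DA(\succ')$ is an SOSM for some extension profile $\succ'$.

(b) Otherwise, computing an SOSM of a problem over $\mathcal{D}$ is NP-hard, and there is a problem over $\mathcal{D}$ in which no SOSM is stable for any extension profile. Both statements hold even if every school has one seat and at most four applicants.
\end{theorem}

Part (a) follows from Remark 2 and Proposition 1. We prove (b) by means of two lemmas. In the problems constructed for this purpose, every school has one seat and $I_s$ is its set of applicants.

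We first need a way to guarantee a student a seat. The domain may not let one student outrank all the relevant competitors, so we allow two students to share this role. Certain students are called \textbf{owners}. Each owner $v$ has her own school $[v]$, and may have a \textbf{deputy} $d_v$, who is not an owner.

\begin{itemize}
\item If $v$ has no deputy, her list ends with $[v]$.

\item If $v$ has a deputy, there is a further school $[v]'$, listed only by $v$ and $d_v$, at which $v$ outranks $d_v$. The list of $v$ ends with $[v]\ [v]'$, and the entire list of $d_v$ is $[v]'\ [v]$.
\end{itemize}

The applicants of $[v]$ other than $v$ and $d_v$ are its \textbf{claimants}. We consider two conditions, each imposed on all owners.

\begin{description}
\item[(O1)] $v$ is maximal at $[v]$.

\item[(O2)] Each claimant of $[v]$ is outranked there by $v$ or by $d_v$.
\end{description}

A matching $\mu$ is \textbf{normal} if $\mu(v)R_v[v]$ for every owner $v$. In a normal stable matching, each deputy $d_v$ is assigned to $[v]'$, by non-wastefulness.

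\begin{lemma}
Under (O1) and (O2), every SOSM is normal.
\end{lemma}

\textbf{Proof.} Let $\mu$ be stable, and suppose that an owner $v$ desires $[v]$. Then $[v]$ is full. If $v$ had no deputy, she would outrank the occupant by (O2). So she has a deputy. If $v$ were unmatched, she would desire $[v]'$, which would be empty or occupied by $d_v$. Hence $\mu(v)=[v]'$. If a claimant occupied $[v]$, both $v$ and $d_v$ would desire it, contrary to (O2) and fairness. Hence $\mu(d_v)=[v]$.

Let $v$ and $d_v$ exchange seats. Both gain, so no new desire arises, and the same schools are full. The new occupant of $[v]$ is maximal, and nobody desires $[v]'$. The new matching is therefore stable, and $\mu$ is not an SOSM. \textbf{Q.E.D.}\newline

Now let $\varphi$ be a 3-SAT formula with variables $x_1,\ldots,x_n$ and $m$ clauses, and let $\lambda_{jk}$ be the $k$th literal of clause $j$. We use the literals $x_i$ and $\bar{x}_i$ also as names of students. Fix an integer $N\geq1$; we take $N=1$ except in Section 3.1. The set of owners is $V=V_1\cup V_2$, where
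\begin{align*}
V_1&=\{z_1,\ldots,z_N,\ p_1,x_1,\bar{x}_1,y_1,\ \ldots,\ p_n,x_n,\bar{x}_n,y_n,\ p_{n+1}\},\\
V_2&=\{r_1,\ldots,r_{m+1}\}\cup\{\ell_{j1},\ell_{j2},\ell_{j3},e_j\mid 1\leq j\leq m\}.
\end{align*}
Write $c=p_{n+1}$, $b=r_{m+1}$ and $z_{N+1}=p_1$. Besides the owners, their deputies and their schools, there are two students $a_1,a_2$ and one school $s^{\ast}$. For a literal $\lambda$, let $L(\lambda)$ be the sequence, in any order, of the schools $[\ell_{jk}]$ with $\lambda_{jk}=\lambda$. The lists are as follows, where $1\leq t\leq N$, $1\leq i\leq n$, $1\leq j\leq m$, and the schools $[v]'$ are omitted.
\begin{equation*}
\begin{array}{rl@{\qquad\quad}rl}
a_1: & {[z_1]}\ s^{\ast} & c: & s^{\ast}\ [c]\\
a_2: & {[p_1]}\ s^{\ast} & r_j: & {[\ell_{j1}]}\ [\ell_{j2}]\ [\ell_{j3}]\ [r_j]\\
z_t: & {[z_{t+1}]}\ [z_t] & \ell_{j1}: & {[e_j]}\ [\ell_{j1}]\\
p_i: & {[x_i]}\ [\bar{x}_i]\ [p_i] & \ell_{j2}: & {[e_j]}\ [\ell_{j2}]\\
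x_i: & {[y_i]}\ L(x_i)\ [x_i] & \ell_{j3}: & {[r_{j+1}]}\ [\ell_{j3}]\\
\bar{x}_i: & {[p_{i+1}]}\ L(\bar{x}_i)\ [\bar{x}_i] & e_j: & {[r_{j+1}]}\ [e_j]\\
y_i: & {[p_{i+1}]}\ [y_i] & b: & {[r_1]}\ s^{\ast}\ [b]
\end{array}
\end{equation*}

We call $[p_1],\ldots,[p_{n+1}]$, $[e_1],\ldots,[e_m]$ and $[r_2],\ldots,[r_{m+1}]$ \textbf{junctions}. Each junction has two claimants. The claimants of $[\ell_{jk}]$ are $\lambda_{jk}$ and $r_j$, and every other $[v]$ has one claimant. The applicants of $s^{\ast}$ are $a_1,a_2,b$ and $c$. We call the problem a $\varphi$\textbf{-problem} if its priorities satisfy (O1) and the following conditions.

\begin{description}
\item[(C1)] At each junction, the two claimants are incomparable.

\item[(C2)] At $[\ell_{jk}]$, student $\lambda_{jk}$ outranks $r_j$.

\item[(C3)] At $s^{\ast}$, student $a_1$ is maximal, both $a_1$ and $a_2$ outrank $b$, and $b$ outranks $c$. Student $a_2$ does not outrank $c$, and $a_1$ outranks $c$ only if she outranks $a_2$.
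\end{description}

The construction links two trading cycles. A cycle through $V_1$ and $s^{\ast}$ chooses a truth assignment. A cycle through $V_2$ is fair only if that assignment satisfies $\varphi$. The intransitive triple $a_2,b,c$ makes the first cycle depend on the second: $c$ can enter $s^{\ast}$ only if $b$ gets something better, while $b$ can never enter $s^{\ast}$ herself.\footnote{A school with one such triple also drives the example of Dur et al. (2019); see Kitahara and Okumura (2026, Example 2). Trades that are permitted only if certain other students gain appear, in a different model, in Ortega and Arribillaga (2026).}

For $h=1,2$, let $\mu_h$ assign $a_h$ to $s^{\ast}$, each owner $v$ to $[v]$ and each deputy $d_v$ to $[v]'$, and leave $a_{3-h}$ unmatched.

\begin{lemma}
Every $\varphi$-problem has the following properties.

(i) Let $\mu$ be a normal stable matching. If $\mu(c)\neq s^{\ast}$, then $\mu\in\{\mu_1,\mu_2\}$. If $\mu(c)=s^{\ast}$, then $\varphi$ is satisfiable and $\mu$ is not stable for any extension profile.

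(ii) If $\varphi$ is satisfiable and $\mu_h$ is stable, then a stable matching Pareto dominates $\mu_h$. For $h=1$, it can be chosen so that $z_1,\ldots,z_N$ all gain.

(iii) Let an extension profile $\succ'$ rank each owner first at her own school and $a_1$ first at $s^{\ast}$. Then $DA(\succ')=\mu_1$, and $\mu_1$ is an SOSM if and only if $\varphi$ is unsatisfiable.
\end{lemma}

\textbf{Proof.} We first show (i). By normality, the owners occupy $|V|$ of the $|V|+1$ schools $s^{\ast}$ and $[v]$, $v\in V$. Students $a_1$ and $a_2$ list only such schools, so one of them is unmatched and desires $s^{\ast}$. Hence $s^{\ast}$ is full and, by (C3), $\mu(b)\neq s^{\ast}$. It follows that the members of $V_2$ occupy exactly the schools $[v]$, $v\in V_2$. In particular, each literal student is at her first choice or at her own school.

By the lists, any trading cycle within $V_2$ passes through $r_1,\ldots,r_{m+1}$ in this order. Thus either every member of $V_2$ is at her own school, or
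\begin{equation}
\text{for each }j\leq m\text{ there is }k\text{ with }\mu(r_j)=[\ell_{jk}].
\end{equation}

Suppose $\mu(c)\neq s^{\ast}$. Then some $a_h$ occupies $s^{\ast}$, and the members of $V_1$ occupy exactly the schools $[v]$, $v\in V_1$. Among these schools, each member lists only her own and those of owners who appear later in the definition of $V_1$. Hence all of them are at their own schools. Then $\lambda_{jk}$ desires $[\ell_{jk}]$ for all $j$ and $k$, so (C2) rules out (1). Therefore $\mu=\mu_h$.

Suppose $\mu(c)=s^{\ast}$. Every extension of $\succ_{s^{\ast}}$ ranks $a_1$ and $a_2$ above $c$, so $\mu$ is not stable for any extension profile. Since $b$ outranks $c$, she does not desire $s^{\ast}$. Thus $\mu(b)=[r_1]$, and (1) holds. Declare $x_i$ true if and only if $\mu(x_i)=[y_i]$. Fix a clause $j$ and take $k$ as in (1). By (C2), $\lambda_{jk}$ does not desire $[\ell_{jk}]$, so she is at her first choice. If $\lambda_{jk}=x_i$, then $x_i$ is true. If $\lambda_{jk}=\bar{x}_i$, then she occupies $[p_{i+1}]$, so $y_i$ occupies $[y_i]$ and $x_i$ is false. In both cases clause $j$ is satisfied.

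Second, we show (ii). Fix a satisfying assignment, and change $\mu_h$ along two disjoint cycles. In the first, $a_h$ moves to her first choice, and so do $z_1,\ldots,z_N$ if $h=1$. For each $i\leq n$, student $p_i$ moves to the school of the true one of $x_i$ and $\bar{x}_i$. That student moves to her first choice, and so does $y_i$ if $x_i$ is true. Finally, $c$ moves to $s^{\ast}$. In the second cycle, each $r_j$ with $j\leq m$ moves to some $[\ell_{jk}]$ such that $\lambda_{jk}$ is true. Student $\ell_{jk}$ moves to her first choice, and so does $e_j$ if $k\neq3$. Finally, $b$ moves to $[r_1]$.

All who move gain, and all schools remain full. It remains to check fairness. No owner $v$ or deputy $d_v$ desires $[v]$ or $[v]'$. If $v$ occupies $[v]$, there is no violation there by (O1). If a claimant occupies $[v]$, only the other claimant, if any, can desire it. At a junction the two are incomparable. At $[\ell_{jk}]$ the other claimant is a true literal, who is at her first choice. Only $a_{3-h}$ desires $s^{\ast}$. If $h=1$, she does not outrank $c$ by (C3). If $h=2$, the stability of $\mu_2$ implies that $a_1$ does not outrank $a_2$, and hence she does not outrank $c$.

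Third, we show (iii). The matching $\mu_1$ is stable for $\succ'$, because all schools are full and each desired school holds its first-ranked student. Any matching that weakly dominates $\mu_1$ is normal and differs from $\mu_2$. This applies to $DA(\succ')$, which is stable for an extension profile and therefore equals $\mu_1$ by (i). It also applies to any stable matching that Pareto dominates $\mu_1$, so by (i) such a matching exists only if $\varphi$ is satisfiable. The converse is (ii). \textbf{Q.E.D.}\newline

\textbf{Proof of Theorem 1(b).} We find in $\mathcal{D}$ the relations needed for a $\varphi$-problem that satisfies (O2). Since $\mathcal{D}\not\subseteq\mathcal{P}$, it contains an intransitive triple $\alpha\succ\beta\succ\gamma$. Duplicate $\alpha$, and name the two copies $\alpha_1$ and $\alpha_2$ so that $\alpha_2$ does not outrank $\alpha_1$.

\begin{itemize}
\item At $s^{\ast}$, let $a_1,a_2,b,c$ play the roles of $\alpha_1,\alpha_2,\beta,\gamma$. Then (C3) holds.

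\item At $[\ell_{jk}]$, use the triple with a duplicate $\beta'$ of $\beta$. The owner plays $\alpha$, her deputy plays $\beta'$, and $\lambda_{jk}$ and $r_j$ play $\beta$ and $\gamma$. Then (O1), (O2) and (C2) hold there.

\item Since $\mathcal{D}\not\subseteq\mathcal{Q}$, some relation in $\mathcal{D}$ has incomparable elements $u,u'$ and elements $w,w'$ with $w\succ u$ and $w'\succ u'$. Neither $w$ nor $w'$ is in $\{u,u'\}$. The restriction to $\{w,w',u,u'\}$ has a maximal element, which by symmetry we may take to be $w$. At each junction, let the owner play $w$ and the claimants play $u$ and $u'$. If $w'\neq w$, add a deputy who plays $w'$. Then (O1), (O2) and (C1) hold there.

\item The other owners have no deputies. Each remaining school has two applicants, and we let the owner outrank the other one, as $\alpha$ outranks $\beta$.
\end{itemize}

These relations do not depend on $\varphi$, so the problem is constructed in polynomial time. Every school has at most four applicants.

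Let $\mu$ be any SOSM. It is normal by Lemma 1. If $\varphi$ is unsatisfiable, then $\mu(c)\neq s^{\ast}$ by Lemma 2(i). If $\varphi$ is satisfiable, then $\mu\notin\{\mu_1,\mu_2\}$ by Lemma 2(ii). In that case Lemma 2(i) shows that $\mu(c)=s^{\ast}$ and that $\mu$ is not stable for any extension profile. Thus any SOSM reveals whether $\varphi$ is satisfiable, and any satisfiable $\varphi$ gives the second statement. \textbf{Q.E.D.}\newline

In particular, computing an SOSM is NP-hard for general acyclic priorities, and already for the domain $\mathcal{P}\cup\mathcal{Q}$.

A district may also require that no student be worse off than under its current DA outcome. For this requirement, the domain $\mathcal{Q}$ is no longer tractable.

\begin{theorem}
Let $\mathcal{D}$ be a domain. Given a problem over $\mathcal{D}$ and an extension profile $\succ'$, consider the tasks of deciding whether $DA(\succ')$ is an SOSM and of computing an SOSM that weakly dominates $DA(\succ')$. If $\mathcal{D}\subseteq\mathcal{P}$, both can be done in polynomial time. Otherwise, the first is coNP-complete and the second is NP-hard.
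\end{theorem}

\textbf{Proof.} A solution of the second task solves the first, since it equals $DA(\succ')$ exactly when $DA(\succ')$ is an SOSM. Thus the case $\mathcal{D}\subseteq\mathcal{P}$ is Remark 2. The first task is in coNP, because a dominating stable matching can be checked in polynomial time.

Suppose $\mathcal{D}\not\subseteq\mathcal{P}$, and take $\alpha_1,\alpha_2,\beta,\gamma$ and the relation at $s^{\ast}$ as above. Use no deputies, and let every owner play $\alpha_1$ at her own school. The claimants play $\alpha_2$ and $\gamma$ at a junction. At $[\ell_{jk}]$, students $\lambda_{jk}$ and $r_j$ play $\beta$ and $\gamma$. At any other school $[v]$, the claimant plays $\beta$. This is a $\varphi$-problem over $\mathcal{D}$. An extension can rank any given maximal element first, so Lemma 2(iii) completes the proof. \textbf{Q.E.D.}\newline

The next example shows that duplication cannot be dropped from Theorem 1.\newline

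\textbf{Example 1.} Consider the acyclic relations that become partial orders after deleting at most one maximal element. This class is closed under renaming and restriction, and is contained in neither $\mathcal{P}$ nor $\mathcal{Q}$. At each school, let the student to be deleted outrank everybody. The new relations are partial orders, so we can compute an SOSM $\mu$ for them. None of the promoted students desires the school at which she was promoted, either at $\mu$ or at a matching that dominates $\mu$. Hence a matching that dominates $\mu$ and is stable for the original relations would be stable for the new ones. So $\mu$ is an SOSM of the original problem.

\section{Applications}

\subsection{One intransitive triple}

One might hope that the problem is easy when priorities are almost transitive, or that at least large improvements are easy to find. Neither is true unless $\mathrm{P}=\mathrm{NP}$.

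\begin{corollary}
Consider problems in which every priority is a weak order, except at one school whose priority has exactly one intransitive triple. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to compute a stable matching that is not Pareto dominated by any stable matching in which at least $|I|-|I|^{\varepsilon}$ students gain. In particular, computing an SOSM is NP-hard.
\end{corollary}

\textbf{Proof.} Take a $\varphi$-problem without deputies in which each owner outranks all claimants of her school. By (C1) and (C2), the priorities at these schools are weak orders. At $s^{\ast}$, use the total order $a_1\ a_2\ b\ c$ with the pair $(a_2,c)$ deleted. Let $B$ be the number of students other than $z_1,\ldots,z_N$, and take $N=B^{\lceil1/\varepsilon\rceil}$. Then $B\leq|I|^{\varepsilon}$.

Every stable matching is normal, because an owner who desired her own school would outrank its occupant. Also, $\mu_2$ is not stable. By Lemma 2(i), every stable matching other than $\mu_1$ assigns $c$ to $s^{\ast}$, and no such matching exists if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, Lemma 2(ii) gives a stable Pareto improvement of $\mu_1$ in which at least $N\geq|I|-|I|^{\varepsilon}$ students gain. So a matching of the required kind equals $\mu_1$ if and only if $\varphi$ is unsatisfiable. \textbf{Q.E.D.}\newline

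Restoring the single pair $(a_2,c)$ makes every priority a weak order, so that the algorithm of Erdil and Ergin (2008) applies.

\subsection{Selective consent}

In the model with allowable priority violations, school $s$ has a total order $>_s$ and a set $C(s)$ of pairs whose priority may be violated. A matching is \textbf{constrained efficient} if it is an SOSM for the relations $>_s\setminus\,C(s)$; see Dur et al. (2019) and Kitahara and Okumura (2021, 2023). In the consent model of Kesten (2010), the students in a set $W$ waive all their priorities at all schools, and the others waive none. The remaining relations are partial orders. Hence a constrained efficient matching that weakly dominates $DA(>)$ can be computed in polynomial time.

\begin{corollary}
Suppose that, in addition to the waivers of $W$, one student waives her priority over one other student at one school. Then deciding whether $DA(>)$ is constrained efficient is coNP-complete, and computing a constrained efficient matching that weakly dominates $DA(>)$ is NP-hard.
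\end{corollary}

\textbf{Proof.} Use the lists of a $\varphi$-problem without deputies. Let $W$ consist of $z_N$ and all $y_i$, $\ell_{j1}$ and $e_j$. Each junction has exactly one claimant in $W$. At $[v]$, rank $v$ first. At a junction, rank the claimant in $W$ second, and at $[\ell_{jk}]$, rank $\lambda_{jk}$ second. At $s^{\ast}$, use the order $a_1\ a_2\ b\ c$, and let $a_2$ waive her priority over $c$.

No literal student and no applicant of $s^{\ast}$ is in $W$. Thus the remaining relations satisfy (O1) and (C1)--(C3), and $>$ is an extension profile as in Lemma 2(iii). The conclusions follow as in Theorem 2. \textbf{Q.E.D.}

\subsection{Group-based priority violations}

Let $\Theta$ be a finite set of groups. A \textbf{policy} is a set $H\subseteq\Theta\times\Theta$, which we view as a directed graph that may have loops. An arc $(\theta,\theta')$ means that priorities of students in group $\theta$ over students in group $\theta'$ are enforced. In an $H$\textbf{-problem}, each student $i$ has a given group $\theta(i)$, each school has a total order $>_s$ on $I$, and
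\begin{equation*}
i\succ_s j\quad\text{if and only if}\quad i>_s j\text{ and }(\theta(i),\theta(j))\in H.
\end{equation*}
We call $H$ \textbf{layered} if $K\times K\subseteq H$ for every strongly connected component $K$ with at least two groups. A \textbf{mechanism} assigns a matching to each preference profile, the other data being fixed.

\begin{theorem}
Let $H$ be a policy.

(a) If $H$ is layered, then one can compute in polynomial time, from the groups and the orders alone, an extension profile $\succ'$ such that $DA(\succ')$ is an SOSM for all preferences. This mechanism is strategy-proof.

(b) If $H$ is not layered, then computing an SOSM of an $H$-problem is NP-hard. Moreover, there are students, schools, capacities, groups and orders for which no strategy-proof mechanism always selects an SOSM.
\end{theorem}

\textbf{Proof of (a).} Number the components $K_1,K_2,\ldots$ so that every arc between different components goes from a smaller to a larger index. Let $I^t$ be the set of students whose groups are in $K_t$. Let $\succ'_s$ rank $I^1$ first, $I^2$ second, and so on. Within $I^t$, use $>_s$ if $K_t\times K_t\subseteq H$. Otherwise $K_t$ is a single group without a loop, and we use one fixed order at all schools. This is an extension profile.

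Let $\mu=DA(\succ')$, and let $I^1,I^2,\ldots$ make their proposals in turn. No student displaces a member of an earlier set. Hence $\mu$ coincides on $I^t$ with the DA outcome for $I^t$ and the seats that the earlier sets leave vacant.

Let a stable matching $\nu$ weakly dominate $\mu$, and suppose inductively that the two agree on $I^1,\ldots,I^{t-1}$. Then $\nu$ assigns $I^t$ within the same vacant seats. If $K_t\times K_t\subseteq H$, this assignment is fair for $\succ'$, so $\mu$ weakly dominates it by Remark 1. Otherwise, $\mu$ on $I^t$ is the outcome of a serial dictatorship, which is Pareto efficient for these seats. In both cases $\nu=\mu$ on $I^t$. Therefore $\mu$ is an SOSM, and strategy-proofness follows from Remark 1. \textbf{Q.E.D.}\newline

Part (b) does not follow directly from Theorem 1, because a student has the same group at every school. We show that this restriction is immaterial within a component. For a component $K$ with at least two groups, let $\mathcal{D}_K$ be the class of relations that are induced as above by a total order and an assignment of groups in $K$. It is a domain, since a duplicate can be placed next to the original and in the same group. Replacing an agent by a chain of copies is a familiar device in matching reductions, and we use it to change groups.

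\begin{lemma}
Let $G$ be a problem over $\mathcal{D}_K$ in which every student lists a school, and let each $\succ_s$ be given with an order and a group assignment that induce it. One can construct in polynomial time an $H$-problem $G'$ whose stable matchings correspond one-to-one to those of $G$. In both directions, the correspondence is computable in polynomial time and preserves Pareto dominance.
\end{lemma}

\textbf{Proof.} Let student $i$ have the list $s_1\cdots s_k$, and let $\theta_h$ be her group at $s_h$. Choose a walk $\eta_0,\ldots,\eta_T$ in $K$ with $T\leq k|K|$, and indices $0=t_1<\cdots<t_k=T$ with $\eta_{t_h}=\theta_h$. Replace $i$ by copies $i_0,\ldots,i_T$, where $i_t$ has group $\eta_t$, and add one-seat schools $g_1,\ldots,g_T$ for these copies. Copy $i_t$ lists, in this order,
\begin{equation*}
g_t\ \text{ if }t\geq1,\qquad s_h\ \text{ if }t=t_h,\qquad g_{t+1}\ \text{ if }t<T.
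\end{equation*}
At $s_h$, copy $i_{t_h}$ takes the position of $i$. At $g_t$, rank $i_{t-1}$ above $i_t$. Since $(\eta_{t-1},\eta_t)\in H$, this priority is enforced. Non-applicants are ranked arbitrarily. Doing this for every student defines $G'$.

For an individually rational matching $\mu$ of $G$, define $\mu'$ as follows. Put $t^{\ast}=t_h$ if $\mu(i)=s_h$, and $t^{\ast}=T$ if $\mu(i)=\emptyset$. Let $\mu'(i_{t^{\ast}})=\mu(i)$ and
\begin{equation}
\mu'(i_t)=g_{t+1}\ \text{ for }t<t^{\ast},\qquad\mu'(i_t)=g_t\ \text{ for }t>t^{\ast}.
\end{equation}
Every $g_t$ is full, and $i_{t-1}$ does not desire $g_t$ when $i_t$ occupies it. Moreover, for each $h$, copy $i_{t_h}$ occupies or desires $s_h$ exactly when $i$ does. Hence $\mu'$ is stable if and only if $\mu$ is. If the assignment of $i$ improves, then no copy of $i$ loses and some copy gains. Thus Pareto dominance is preserved in both directions.

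Conversely, take any stable matching of $G'$. Each $g_t$ is full, because it is the first choice of $i_t$. So exactly one copy $i_{t^{\ast}}$ is outside $g_1,\ldots,g_T$, and this forces the assignments in (2). If $t^{\ast}<T$, she outranks the occupant of $g_{t^{\ast}+1}$ and so cannot be unmatched. Then $t^{\ast}=t_h$ for some $h$, and she is at $s_h$. If $t^{\ast}=T$, she is at $s_k$ or unmatched. Hence the matching is $\mu'$ for some $\mu$. \textbf{Q.E.D.}\newline

\textbf{Proof of Theorem 3(b).} Let $K$ be a component with at least two groups and $K\times K\not\subseteq H$. Any two groups in $K$, equal or not, are joined by a walk of positive length. Hence $H$ is not transitive on $K$. So there are $\theta_0,\theta_1,\theta_2,\theta_3\in K$, not necessarily distinct, with
\begin{equation*}
(\theta_0,\theta_1),(\theta_1,\theta_2),(\theta_2,\theta_3)\in H\quad\text{and}\quad(\theta_1,\theta_3)\notin H.
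\end{equation*}
Rank four students of these groups in this order. The last three form an intransitive triple, and the second and fourth are non-maximal and incomparable. Thus $\mathcal{D}_K$ is contained in neither $\mathcal{P}$ nor $\mathcal{Q}$. The proof of Theorem 1(b) uses finitely many relations, for which inducing orders and groups can be fixed in advance. NP-hardness follows from Lemma 3.

For strategy-proofness, we use an example in the spirit of those of Erdil and Ergin (2008) and Abdulkadiro\u{g}lu et al. (2009). Let $[v]$ have the junction relation from the proof of Theorem 1(b), with claimants $u_1,u_2$ and a deputy if that relation requires one. Add a school $s$ at which $u_1,u_2,v$ play $\alpha_1,\alpha_2,\beta$, so that both claimants outrank $v$. The list of $v$ begins with $s\ [v]$. In problem $G_0$, both claimants list only $[v]$. For $h=1,2$, problem $G_h$ differs from $G_0$ only in that $u_h$ lists $[v]\ s$.

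Every SOSM of $G_h$ assigns $u_h$ to $[v]$. Indeed, it is normal by Lemma 1. If $v$ is at $s$, then $u_h$ cannot desire $s$, so she is at $[v]$. Otherwise $v$ is at $[v]$, and $u_h$ is at $s$ by non-wastefulness. If they exchange seats, both gain, and the only remaining desire is that of $u_{3-h}$ for $[v]$. Since the claimants are incomparable there, the new matching is stable, a contradiction.

Now apply the construction of Lemma 3 to the problem in which both claimants list $[v]\ s$. The first copy of each claimant then lists $[v]\ g_1$. Suppose that she lists only $[v]$ instead. By non-wastefulness and induction on $t$, every later copy is at her first choice $g_t$ in every stable matching. These copies neither occupy nor desire $s$, so the correspondence of Lemma 3 holds with the problem in which this claimant lists only $[v]$. Hence $G_0$, $G_1$ and $G_2$ are represented by three preference profiles with the same students, schools, groups and orders.

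Take a mechanism that always selects an SOSM. At the profile for $G_0$, it leaves the first copy of some $u_h$ unmatched. By reporting $[v]\ g_1$, she produces the profile for $G_h$ and obtains $[v]$. So the mechanism is not strategy-proof. \textbf{Q.E.D.}\newline

For example, consider three groups: minority students, majority students who waive their priorities over minority students, and majority students who waive nothing. This is the scenario with which Kitahara and Okumura (2023) motivate intransitive priorities. The policy contains every pair of groups except one, so it is strongly connected and not layered, and Theorem 3(b) applies. If all majority students waive these priorities, then the policy on the two remaining groups is layered, and Theorem 3(a) applies. Groups are taken as given here, so the theorem does not address the incentive to waive.

\section*{References}

\begin{description}
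\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009. Strategy-proofness versus efficiency in matching with indifferences: redesigning the NYC high school match. Am Econ Rev 99, 1954--1978.

\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. School choice: a mechanism design approach. Am Econ Rev 93, 729--747.

\item Balinski, M., S\"{o}nmez, T. 1999. A tale of two mechanisms: student placement. J Econ Theory 84, 73--94.

\item Cseh, \'{A}., Juhos, A. 2018. Pairwise preferences in the stable marriage problem. Available at arXiv:1810.00392

\item Dubins, L.E., Freedman, D.A. 1981. Machiavelli and the Gale-Shapley algorithm. Am Math Mon 88, 485--494.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial fairness. Theor Econ 14, 1309--1346.

\item Ehlers, L., Westkamp, A. 2018. Strategy-proof tie-breaking in matching with priorities. Theor Econ 13, 1009--1041.

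\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. Am Econ Rev 98, 669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. Am Math Mon 69, 9--15.

\item Kesten, O. 2010. School choice with consent. Quart J Econ 125, 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial priorities. Int J Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in school choice. arXiv preprint, first posted May 2023.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. Available at arXiv:2609.12543

\item McVitie, D.G., Wilson, L.B. 1971. The stable marriage problem. Commun ACM 14, 486--490.

\item Ortega, J., Arribillaga, R.P. 2026. Justifiable priority violations. Available at arXiv:2604.06396

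\item Roth, A.E. 1982. The economics of matching: stability and incentives. Math Oper Res 7, 617--628.

\item Takeshima, R., Kimura, K., Kuroki, A., Wakasugi, T., Yokoo, M. 2025. A new relaxation of fairness in two-sided matching respecting acquaintance relationships. Available at arXiv:2508.15296
\end{description}

\end{document}
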